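\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ok}{\mathrm{O}(k)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
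\DeclareMathOperator{\polylog}{polylog}

\title{Learning with Exact Invariances in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of Sobolev regression with exact invariances on a fixed compact manifold. The known spectral algorithms train in superlinear time, spend a power of the sample size $n$ on each prediction, and guarantee the rate of the problem without invariances. Using the same oracles, we give a deterministic algorithm for any compact group of isometries with generating set $S$. It trains in time $\cO(n+|S|\polylog n)$ and predicts in time $\cO(1)$. Its output is smooth and exactly invariant, and attains the minimax risk of the \emph{invariant} class up to a constant factor. The constants depend on the manifold and the smoothness, but not on the group. We also show that $\Omega(n)$ oracle calls are necessary, and that the superlinear number of calls made by spectral averaging is optimal if the constants may not depend on the manifold. The main tool is an invariant partition of unity, of any resolution, that is built from generators in polylogarithmic time and evaluated in constant time.
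\end{abstract}

\section{Introduction}

Many regression functions in the sciences are unchanged by a known group of transformations of the input. A learner can ask two things of such a symmetry. Its predictions should respect the symmetry exactly, and it should need fewer samples, since all points of an orbit carry the same information. Kernel regression with a group-averaged kernel provides both \citep{TJ23}, but each kernel evaluation is a sum or an integral over the group.

\citet{STJJ25} showed that exact invariance does not require this sum. Their algorithm, spectral averaging (\texttt{Spec-Avg}), applies to a finite group $G$ acting on a $d$-dimensional manifold and to a target of Sobolev smoothness $s$ with $\alpha=2s/d>1$. It trains in time $\cO(\log^3(|G|)\,n^{3/(1+\alpha)}+n^{(2+\alpha)/(1+\alpha)})$, predicts in time $\cO(n^{1/(1+\alpha)})$, and has risk $\cO(n^{-\alpha/(1+\alpha)})$. \citet{STJJ26} extended it to infinite compact groups, with a randomized polynomial-time algorithm and the same rate. As $\alpha$ approaches one, the training cost approaches $n^{3/2}$ and the prediction cost approaches $n^{1/2}$. Moreover, the rate does not improve with the group. This leads to our question.

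\begin{tcolorbox}
Can one obtain exact invariance, together with its full statistical benefit, in time proportional to that of reading the data?
\end{tcolorbox}

We show that one can, on every fixed manifold and uniformly over its groups of isometries. The group may grow with $n$, may have positive dimension, and is known only through generators.

Without a group, linear time is achieved by sorting the inputs into small cells and fitting a polynomial in each. With a group, the cells must be unions of orbits, and there must be no more of them than the quotient space requires. The difficulty is to locate a point among such cells without searching its orbit, and to give exactly the same answer along the whole orbit. We do so by showing that, after a computation with polynomials of bounded degree, what remains of the group is a subgroup of a torus of bounded dimension. That subgroup is handled by lattice reduction. Our contributions are the following.

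\begin{itemize}
\item We give an exactly invariant estimator with linear training time, constant prediction time, and risk within a group-independent factor of the invariant minimax risk.
\item From generators of an arbitrary compact matrix group of fixed dimension, we construct a smooth invariant partition of unity that can be evaluated in constant time at any resolution.
\item We determine the oracle complexity of the problem. It is $\Theta(n)$ on a fixed manifold. With constants independent of the manifold, $\Omega(n^{(2+\alpha)/(1+\alpha)})$ calls are needed.
\end{itemize}

\section{Related Work}

The closest results are those of \citet{STJJ25,STJJ26}, whose setting and oracles we adopt. For a fixed group, \citet{TJ23} found that the minimax rate is governed by the dimension and volume of the quotient; see also \citet{BVB21}. \citet{CA24} obtain a reduction of dimension by averaging a local estimator along orbits. \citet{TWJ26} show that augmentation by a random subset of the group recovers the statistical gain for projection estimators, although it does not give exact invariance. The statistical gain is thus known, and our subject is its computational cost.

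Canonicalization maps each orbit to one of its points. It often cannot be continuous, which led \citet{DLS24} to weighted frames. Our partition of unity follows their idea of using several weighted representatives, but our representatives need only lie near the orbit. A poorly chosen canonicalization can also lose the statistical gain \citep{SFHD26}, and our algorithm has a separate step to prevent this.

The group-theoretic part draws on several earlier ideas. That elements near the identity commute is the Bieberbach--Frobenius argument for Jordan's theorem \citep[\S36]{CR62}. That polynomials of bounded degree describe a matrix group up to a toric part is an idea of \citet{H02}. \citet{B21,B24} solve orbit problems for explicitly given torus actions by means of invariant monomials and lattices. Integer relations among real numbers can be found by the algorithms of \citet{HJLS89}; we use the rounding scheme of \citet{FT87}. Our enumeration of orbits trims lists in the manner of \citet{IK75}.

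The regression step is a weighted form of the predictor of \citet{V01} and \citet{AW01}, analyzed by the leave-one-out method of \citet{FW02}. Lower bounds for learning with few feature or kernel evaluations appear in \citet{HK12} and \citet{CMS15}. Ours use Assouad's method with a budget shared among coordinates, as in \citet{ACST23}.

\section{Background and Problem Statement}\label{sec:problem}

\textbf{Notation.} Let $\M$ be a smooth, connected, compact Riemannian manifold without boundary, of dimension $d\ge1$, and let $\mu$ be its uniform probability measure. The Laplace--Beltrami eigenfunctions $\phi_{\lambda,\ell}$ form an orthonormal basis of $L^2(\mu)$, and $D_\lambda$ counts those with eigenvalue at most $\lambda$. Fix a real $s>d/2$, put $\alpha=2s/d$, and set
\[
\|f\|_{H^s}^2=\sum_{\lambda,\ell}D_\lambda^{\alpha}\langle f,\phi_{\lambda,\ell}\rangle^2 .
\]
This is equivalent to the usual Sobolev norm, and $\|f\|_\infty\le C\|f\|_{H^s}$. Unless stated otherwise, the constants $c,C>0$ and those in $\cO(\cdot)$ and $\polylog$ depend only on $\M$ and $s$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, $B(x,\rho)$ for closed Euclidean balls, and $\T=\R/\Z$. Logarithms have base two.

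\textbf{Problem statement.} The inputs $x_1,\dots,x_n$ are independent with law $\mu$, and $n\ge4$. Given the inputs, the labels $y_i$ are independent, with mean $f^\star(x_i)$ and variance at most $\sigma^2$, where $f^\star\in H^s(\M)$. This includes independent additive noise. The risk of an estimator is $\mathcal R(\widehat f)=\E\|\widehat f-f^\star\|_{L^2(\mu)}^2$.

\textbf{Learning with invariances.} Let $G$ be a closed group of isometries of $\M$, finite or infinite. It is specified by a finite nonempty \emph{generating set} $S$, meaning that $G$ is the closure of the group generated by $S$. Such a set always exists (Proposition~\ref{prop:haar}). The target is $G$-invariant, and we require $\widehat f(gx)=\widehat f(x)$ for every $g\in G$ and every $x\in\M$.

Let $N_G(h)$ be the largest number of orbits at pairwise distance greater than $h$, and define
\begin{equation}\label{eq:rate}
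r_G(n)=\inf_{h>0}\Big\{h^{2s}+\frac{N_G(h)}{n}\Big\}.
\end{equation}
Since $1\le N_G(h)\le Ch^{-d}$ for $h\le1$, we have $1/n\le r_G(n)\le Cn^{-\alpha/(1+\alpha)}$ for every group. For a fixed group whose quotient has dimension $d_0$, the order of $r_G(n)$ is $n^{-s/(s+d_0/2)}$, the rate of \citet{TJ23}.

\textbf{Oracles.} As in \citet{STJJ25}, one oracle returns $\phi_{\lambda,\ell}(x)$, and a second returns $\langle\phi_{\lambda,\ell}\circ g,\phi_{\lambda,\ell'}\rangle$. Points and group elements are accessed only through these oracles. Let $k=k(\M)$ be the least total dimension of an initial segment of the nonconstant eigenspaces whose eigenfunctions embed $\M$ in $\R^k$ (Lemma~\ref{lem:embed}). For instance, $k=d+1$ for the round sphere $S^d$ and $k=2d$ for $\T^d$. Our algorithm queries only these $k$ functions.

Like \texttt{Spec-Avg}, which uses exact pseudoinverses, we compute with exact real numbers. Unit cost is charged for arithmetic, comparisons, memory access, the functions $\exp,\cos,\sin,\arg$, and the real roots of a polynomial of bounded degree. Integer parts are taken only of numbers of size $n^{\cO(1)}$, also at unit cost.

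\section{Main Result}

\begin{theorem}[Learning with exact invariances in linear time]\label{thm:main}
Fix $\M$ and $s>d/2$. There is a deterministic algorithm that takes $n$ samples and a generating set $S$ of any closed group $G$ of isometries, and returns an exactly $G$-invariant estimator $\widehat f\in C^\infty(\M)$ with the following guarantees.
\begin{itemize}
\item The training time is $\cO(n+|S|\polylog n)$.
\item For every $G$-invariant $f^\star\in H^s(\M)$, the risk is at most $C(\sigma^2+\|f^\star\|_{H^s}^2)\,r_G(n)$.
\item Training makes at most $kn+k^2|S|$ oracle calls.
\item Each value $\widehat f(x)$ takes $\cO(1)$ time and $k$ oracle calls.
\end{itemize}
If $G$ is given instead by a Haar sampler, then $\cO(\log(2/\delta))$ samples form a generating set with probability at least $1-\delta$. No constant depends on $G$.
\end{theorem}

Section~\ref{sec:sketch} describes the algorithm, and Appendix~\ref{app:main} completes the proof. Table~\ref{tab:compare} compares the theorem with the main theorem of \citet{STJJ25}. The extension by \citet{STJJ26} has the same Sobolev rate and prediction cost as \texttt{Spec-Avg}, and it also evaluates $n^{1/(1+\alpha)}$ eigenfunctions at every input. It draws on the order of $n^{2/(1+\alpha)}$ Haar samples for constant $\delta$, where we need $\cO(1)$.

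\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \texttt{Spec-Avg}, finite $G$ & Theorem~\ref{thm:main}, compact $G$\\
\midrule
Training time & $|S|^3n^{3/(1+\alpha)}+n^{(2+\alpha)/(1+\alpha)}$ & $|S|\polylog n+n$\\
Risk & $n^{-\alpha/(1+\alpha)}$ & $r_G(n)$\\
Oracle calls & $|S|\,n^{2/(1+\alpha)}+n^{(2+\alpha)/(1+\alpha)}$ & $|S|+n$\\
Prediction time and calls & $n^{1/(1+\alpha)}$ & $1$\\
\bottomrule
\end{tabular}
\caption{Orders of the bounds for fixed $\M$ and $s$. A nontrivial finite group has a generating set with $|S|\le\log|G|$.}\label{tab:compare}
\end{table}

The next theorem shows that these guarantees are optimal. A \emph{$q$-call learner} may be randomized, reads all labels for free, and evaluates at most $q$ adaptively chosen eigenfunction values at the training inputs. It then outputs a function determined by what it has seen. Its \emph{worst-case risk} is the supremum of the risk over $\|f^\star\|_{H^s}\le1$ and over the label distributions of Section~\ref{sec:problem} with $\sigma=1$.

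\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(i)] For every $G$ and every estimator, some $G$-invariant $f^\star$ with $\|f^\star\|_{H^s}\le1$ has $\mathcal R(\widehat f)\ge c\,r_G(n)$ under standard Gaussian noise.
\item[(ii)] For the trivial group and all $n,q\ge1$, every $q$-call learner has worst-case risk at least $c\,q^{-\alpha/(1+\alpha)}$.
\item[(iii)] Let $\alpha>1$ and $n,q\ge1$. Take $d=\lceil q^{1/(2+\alpha)}\rceil$, $s=\alpha d/2$, and $\M=\T^d$ with its real Fourier basis and the trivial group. Every $q$-call learner has worst-case risk at least $(2d+1)^{-\alpha}/128\ge 5^{-\alpha}q^{-\alpha/(2+\alpha)}/128$.
\end{enumerate}
\end{theorem}

Part (i) is a version of the known minimax lower bound whose constant is uniform in $G$. By part (ii), the rate $n^{-\alpha/(1+\alpha)}$ requires $\Omega(n)$ calls, and hence $\Omega(n)$ time.

\begin{tcolorbox}
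On a fixed manifold, exactly invariant regression at the invariant minimax rate takes $\Theta(n)$ training time in the worst case and $\Theta(1)$ prediction time, after polylogarithmic work per generator.
\end{tcolorbox}

\begin{remark}[Dependence on the manifold]\label{rem:dim}
Our constants are large, and we do not claim a running time polynomial in $d$. For coordinate permutations on $S^{d-1}$, for example, the preprocessing lists all $d!$ elements. Some dependence on $\M$ is unavoidable. By Theorem~\ref{thm:lower}(iii), a learner with risk $C_\alpha n^{-\alpha/(1+\alpha)}$ on all tori needs $\Omega_\alpha(n^{(2+\alpha)/(1+\alpha)})$ calls on one of them, which matches \texttt{Spec-Avg}.

For finite groups the two algorithms can be combined. There is a threshold $n_0(\M,s)$, independent of $G$, beyond which each of our costs, with its constant, is below the corresponding expression for \texttt{Spec-Avg} in Table~\ref{tab:compare}. Running \texttt{Spec-Avg} when $n<n_0$ therefore meets the complexity bounds of both theorems. The risk bound of Theorem~\ref{thm:main} survives because $r_G(n)\ge1/n_0$ in that range.
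\end{remark}

\section{Algorithm and Proof Sketch}\label{sec:sketch}

With $k$ calls per point and $k^2$ calls per generator, we may regard $\M$ as a submanifold of the closed unit ball $\B\subset\R^k$ and $G$ as a closed subgroup of the orthogonal group $\Ok$. No further calls are made. Write $d_G(x,z)=\min_{g\in G}|gx-z|$, a pseudometric on $\R^k$.

\textbf{Reducing the group to a torus.} A search of bounded size produces a subgroup $H$ of bounded index whose generators are close to the identity. Consider the polynomials of bounded degree that are eigenvectors of all these generators, and collect a basis of them into a map $\Psi:\R^k\to\mathbb C^m$. We show that $\Psi$ separates the orbits of the semisimple part of $H$. On the image of $\Psi$, the group $H$ only rotates the phases of the coordinates, so it acts as a subgroup of $\T^m$.

\textbf{An invariant partition of unity.} Lattice reduction finds the integer combinations of phases, with coefficients of polynomial size, that this subgroup preserves. We round these combinations and the moduli of $\Psi$ by smooth bump functions, and average over the cosets. The result is a family of smooth, exactly invariant weights $\psi_v$ and nodes $z_v$ such that
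\[
\sum_v\psi_v(x)=1,\qquad \psi_v(x)>0\ \Longrightarrow\ d_G(x,z_v)\le\eps:=n^{-2}.
\]
The family is never stored. At any $x$ only $\cO(1)$ weights are nonzero, and they and their nodes are computed on demand.

\textbf{Merging cells along orbits.} The nodes may occupy far more than $N_G(h)$ cubes of diameter $h$. We therefore choose a set $\mathcal C_h$ of at most $N_G(h)$ centers. For each cube near $\M$ we tabulate a center $p$ and an orthogonal matrix $u$ that moves the cube close to $p$ while nearly preserving every orbit. Bandwidths below $n^{-1/(2s)}$ are never useful, so the table has $\cO(n^{1/\alpha})$ entries. As $\alpha>1$, the tables for all dyadic bandwidths together take sublinear time.

\textbf{Empirical estimator.} Each node receives a feature vector $b_v$ with one block per center. If the cube of $z_v$ has the entry $(p,u)$, then block $p$ of $b_v$ lists the monomials of degree less than $s$ in $(uz_v-p)/h$, and the other blocks vanish. If the cube has no entry, then $b_v=0$. Put
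\[
F(x)=\sum_v\psi_v(x)b_v,\qquad \Gamma(x)=\sum_v\psi_v(x)b_vb_v^\top ,
\]
and, with $i$ ranging over the second half of the sample,
\begin{equation}\label{eq:est}
\widehat f(x)=F(x)^\top\Big(I+\Gamma(x)+\sum_i\Gamma(x_i)\Big)^{-1}\sum_iy_iF(x_i).
\end{equation}
This depends on $x$ only through the weights, so it is smooth and exactly invariant. The matrix is block diagonal, and each point touches $\cO(1)$ blocks. The squared bias is $\cO(h^{2s})$ and the variance is $\cO(|\mathcal C_h|/n)$.

\begin{algorithm}[ht]
\caption{Learning with Exact Invariances by Orbit Binning (\texttt{Orb-Bin})}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples $(x_i,y_i)_{i\le n}$ and a generating set $S$.
\ENSURE A data structure that evaluates $\widehat f$.
\STATE Query the coordinates of the inputs and the matrices of the generators.
\STATE Run the preprocessing of Proposition~\ref{prop:partition} with $\eps=n^{-2}$.
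\STATE Let $h_0$ be the largest power of two not exceeding $n^{-1/(2s)}$. Among the first $\lfloor n/2\rfloor$ inputs, keep one in each occupied grid cube of diameter $h_0$. Call this set $\mathcal P$.
\FOR{$h=2,1,\frac12,\dots,h_0$}
\STATE Build the centers $\mathcal C_h$ and the table of Proposition~\ref{prop:table}.
\ENDFOR
\STATE Select the bandwidth $h$ that minimizes $h^{2s}+|\mathcal C_h|/n$.
\STATE Accumulate $\sum_i\Gamma(x_i)$ and $\sum_iy_iF(x_i)$ over $i>\lfloor n/2\rfloor$.
\STATE \textbf{Return:} the estimator \eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $G$ consist of the rotations of $S^2$ about an axis by multiples of $2\pi/q$. Uniformly in $q$, we have $N_G(h)\asymp h^{-1}+h^{-2}/q$ for $h\le1$, and therefore
\[
r_G(n)\asymp n^{-2s/(2s+1)}+(qn)^{-s/(s+1)}.
\]
Take $s=2$ and $q\ge n^{1/5}$. The bounds of \texttt{Spec-Avg} on training time, prediction time and risk are $n^{4/3}$, $n^{1/3}$ and $n^{-2/3}$. Those of \texttt{Orb-Bin} are $n$, $1$ and $n^{-4/5}$.
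\end{example}

\begin{example}
Let $G$ be generated by one translation of $\T^2$. It may be finite of enormous order, a union of circles, or the whole torus. The algorithm does not decide among these cases. It finds the preserved frequencies of size at most $n^{\cO(1)}$ and may miss the others. Missing a frequency enlarges the group, so invariance remains exact, and the orbits change by a statistically negligible amount.
\end{example}

\section{Conclusion}

On a fixed manifold, exact invariance and its full statistical gain are available with linear training time and constant prediction time, for all compact groups of isometries at once. The group enters the cost only through the number of its generators. The lower bounds show that this is optimal, and that \texttt{Spec-Avg} makes the optimal number of eigenfunction evaluations when the guarantee must be uniform over manifolds.

\section*{Impact Statement}

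The results are mathematical, and we foresee no specific societal consequences.

\appendix

\section{Discussion and Future Directions}

\citet{STJJ25} ask whether the invariant minimax rates are attainable in time $\operatorname{poly}(n,d,\log|G|)$. Theorem~\ref{thm:main} gives the optimal dependence on $n$ and removes the dependence on $|G|$, but it does not address the dependence on $d$. Our constants involve a packing number of $\Ok$, degree bounds for invariants, and quantifier elimination, so the general algorithm is not meant for practical use.

Three further limitations suggest future work. The generators must be known exactly, since a small perturbation can change the group they generate. The smoothness $s$ is assumed known. Finally, the estimator is smooth but not band-limited, and we prove no bound on its Sobolev norm.

\section{Background}

\subsection{Spectral Coordinates}

\begin{lemma}\label{lem:embed}
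For $\lambda$ large enough, the nonconstant eigenfunctions with eigenvalue at most $\lambda$ define a smooth embedding $\Phi:\M\to\R^k$. For each isometry $g$ we have $\Phi(gx)=D(g)\Phi(x)$, where $D(g)\in\Ok$ is obtained with at most $k^2$ oracle calls.
\end{lemma}

\begin{proof}
This is standard. Take any smooth embedding of $\M$ in a Euclidean space. Its eigenfunction expansion converges in $C^1$, and embeddings form a $C^1$-open set. So some partial sum is an embedding. That partial sum is an affine function of $\Phi$, hence $\Phi$ is an embedding. Isometries act orthogonally on each eigenspace, and the second oracle returns the matrix entries.
\end{proof}

We rescale $\Phi$ by a constant and identify $\M$ with its image in $\B$, and $G$ with $D(G)$. Euclidean and geodesic distances on $\M$ agree up to a constant factor, so using $d_G$ in \eqref{eq:rate} changes $r_G(n)$ by a factor independent of $G$. We use $d_G$ from now on. For $x\in\M$ and $0<\rho\le2$,
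\begin{equation}\label{eq:vol}
c\rho^d\le\mu(B(x,\rho))\le C\rho^d .
\end{equation}
A set is \emph{$\rho$-separated} if its pairwise distances exceed $\rho$. By \eqref{eq:vol}, a $\rho$-separated subset of $\M$ has $\cO(\rho^{-d})$ points, and $\M$ meets $\cO(\rho^{-d})$ grid cubes of diameter $\rho$.

\subsection{Compact Groups}

Write $H^\circ$ for the identity component of $H$. We use the following facts; for the first two see \citet{OV90}.

\begin{itemize}
\item[(G1)] For closed $H\le\Ok$, the commutator subgroup of $H^\circ$ is closed, connected and semisimple (possibly trivial). There are finitely many conjugacy classes of closed connected semisimple subgroups of $\Ok$. Indeed, there are finitely many simply connected compact Lie groups of bounded dimension, and each has finitely many orthogonal representations of dimension $k$ up to equivalence.
\item[(G2)] The invariant polynomials of a closed subgroup of $\Ok$ form a finitely generated algebra and separate its orbits in $\R^k$.
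\item[(G3)] A compact Lie group has countably many conjugacy classes of closed subgroups \citep{P60}, and has a finite subgroup meeting every component \citep{HM13}. A finite subgroup of $\Ok$ has an abelian normal subgroup whose index is bounded in terms of $k$ (Jordan's theorem; \citealp[\S36]{CR62}).
\end{itemize}

\subsection{Semialgebraic Sets and Lattices}

\begin{itemize}
\item[(A1)] If $a,b$ are continuous semialgebraic functions on a compact semialgebraic set and $a$ vanishes wherever $b$ does, then $|a|\le C|b|^\gamma$ for some $C,\gamma>0$ ({\L}ojasiewicz's inequality; \citealp[Cor.~2.6.7]{BCR98}).
\item[(A2)] Suppose a fixed first-order formula over the reals, with real parameters, defines a compact set. Given the parameters, one can test emptiness and find the lexicographically least point in $\cO(1)$ operations. To see this, eliminate quantifiers in advance by the Tarski--Seidenberg theorem \citep{BCR98}. The least first coordinate is a root of one of boundedly many nonzero polynomials of bounded degree. Test these roots, substitute the least feasible one, and repeat for the next coordinate.
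\item[(L1)] Bases of kernels, images and intersections of integer lattices are computable in polynomial time \citep{KB79}. So is a reduced basis $v_1,\dots,v_r$, whose Gram--Schmidt vectors satisfy $|v_i|^2\le2^{j-1}|v_j^*|^2$ for $i\le j$ \citep{LLL82}.
\item[(L2)] Given $w\in\mathbb Q^p$ and a rational $\tau\in(0,1)$, one can find in polynomial time $u\in\Z^p$ and an integer $1\le D\le2^{p(p+1)/4}\tau^{-p}$ with $\|u-Dw\|_\infty\le\tau$ \citep[Prop.~1.39]{LLL82}.
\end{itemize}

\section{Proofs}

In Sections~\ref{app:torus}--\ref{app:partition}, constants depend only on $k$, and $G$ is the closure of the group generated by a finite set $S\subset\Ok$. The torus $\T^m$ acts on $\mathbb C^m$ by $(\theta\cdot w)_j=e^{2\pi i\theta_j}w_j$.

\subsection{Reduction to a Torus}\label{app:torus}

The first lemma adapts the classical argument for finite groups.

\begin{lemma}\label{lem:commute}
Let $K$ be a compact group of unitary matrices with $K^\circ$ abelian. If $a,b\in K$ and $\|a-I\|,\|b-I\|<1/2$, then $ab=ba$.
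\end{lemma}

\begin{proof}
Conjugation by $a$ acts on the Lie algebra of the torus $K^\circ$ and preserves the lattice $\ker\exp$. It is therefore a diagonalizable map with an integer characteristic polynomial. Its eigenvalues $\zeta$ are ratios of eigenvalues of $a$, so $|1-\zeta|<1$. The product of $1-\zeta$ over the eigenvalues $\zeta\ne1$ is a nonzero integer, so there are no such eigenvalues. Thus $a$ centralizes $K^\circ$.

Set $b_0=b$ and $b_{j+1}=ab_ja^{-1}b_j^{-1}$. Then $\|b_{j+1}-I\|\le2\|a-I\|\|b_j-I\|$, so $\|b_j-I\|<1/2$ for all $j$ and $b_j\to I$. For large $j$ we have $b_j\in K^\circ$, and $a$ commutes with $b_j$.

Suppose $a$ commutes with $b_{j+1}$. Then it commutes with $b_jab_j^{-1}$. Hence each spectral projection $P$ of $a$ commutes with $P'=b_jPb_j^{-1}$, and $\|P-P'\|\le2\|b_j-I\|<1$. Commuting orthogonal projections at distance less than one are equal. So $a$ commutes with $b_j$, and downward induction finishes the proof.
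\end{proof}

\begin{proposition}\label{prop:structure}
In time $\cO(|S|)$ one can compute sets $R,S_1\subset G$ with $|R|=\cO(1)$ and $|S_1|=\cO(|S|)$, and a polynomial map $\Psi:\R^k\to\mathbb C^m$ whose degree and dimension $m$ are $\cO(1)$, with the following properties. Let $H$ be the closed group generated by $S_1$, and let $L$ be the commutator subgroup of $H^\circ$.
\begin{enumerate}
\item[(i)] $G=HR$.
\item[(ii)] There is a continuous homomorphism $\chi:H\to\T^m$, trivial on $L$, with $\Psi(gx)=\chi(g)\cdot\Psi(x)$ for $g\in H$. Its values on $S_1$ are also computed.
\item[(iii)] On $\B$, the map $\Psi$ is bounded by $C$ and is $C$-Lipschitz. For some $\gamma=\gamma(k)\in(0,1]$,
\begin{equation}\label{eq:loj}
\dist(z,Lx)\le C|\Psi(z)-\Psi(x)|^\gamma\qquad(x,z\in\B).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We first fix constants that do not depend on $S$. By (G1) and (G2), there is $t=t(k)$ such that the orbits of every closed connected semisimple $L\le\Ok$ are separated by its invariants of degree at most $t$. Let $V$ be the space of complex polynomials of degree at most $t$, with the inner product of $L^2(\B)$. The action $\pi(g)P=P\circ g^{-1}$ is unitary.

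Let $\Psi$ list an orthonormal basis of the fixed space $V^L$. It is bounded and Lipschitz on $\B$, since all norms on $V$ are equivalent. The functions $\dist(z,Lx)$ and $|\Psi(z)-\Psi(x)|$ are continuous and have the same zeros. Both are semialgebraic, because $Lx=\Psi^{-1}(\Psi(x))$. So (A1) gives \eqref{eq:loj}. The constants are unaffected by changing the orthonormal basis or conjugating $L$. By (G1) they can be chosen to depend only on $k$. Finally, fix $\delta_0>0$ such that $\|g-I\|<\delta_0$ implies $\|\pi(g)-I\|<1/2$.

Add the inverses to $S$ and start from $R=\{I\}$. Process each pair $(r,g)\in R\times S$ once, as $R$ grows. If some $r'\in R$ satisfies $\|rg-r'\|<\delta_0$, put $rg(r')^{-1}$ in $S_1$ for one such $r'$. Otherwise add $rg$ to $R$. The elements of $R$ are at mutual distance at least $\delta_0$, so $|R|=\cO(1)$ and the time is $\cO(|S|)$. At termination the closed set $HR$ contains $I$ and is stable under right multiplication by $S$. This proves (i).

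We claim that $V^L$ is the span of the common eigenvectors of $\pi(S_1)$. A common eigenvector spans an $H$-stable line, on which commutators act trivially, so it belongs to $V^L$. Conversely, $L$ is normal in $H$, so $H$ acts on $V^L$. The image group has abelian identity component, and the images of the elements of $S_1$ are within distance less than $1/2$ of $I$. They commute by Lemma~\ref{lem:commute}, and are thus simultaneously diagonalizable. This proves the claim.

To compute the joint eigenspaces, start from the list $\{V\}$. For each $a\in S_1$, replace every listed space by its nonzero intersections with the eigenspaces of $\pi(a)$. The listed spaces are mutually orthogonal, so each step takes $\cO(1)$ time. Let $\Psi$ list orthonormal bases of the final spaces. It is an orthonormal basis of $V^L$ consisting of common eigenvectors, which gives (ii) and (iii).
\end{proof}

\subsection{Subgroups of a Torus}

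\begin{lemma}\label{lem:lattice}
Let $m=\cO(1)$ and $0<\eta\le1/2$, and let $A$ be the closed subgroup generated by given points $\theta_1,\dots,\theta_q\in\T^m$. In time $(q+1)\polylog(1/\eta)$ one can compute an integer matrix $Y$, with linearly independent rows (possibly none) and entries $\cO(\eta^{-2})$, such that the group
\[
A'=\{\theta\in\T^m:Y\theta\equiv0\pmod 1\}
\]
contains $A$ and lies within distance $\eta$ of $A$.
\end{lemma}

\begin{proof}
Let $\Lambda=\{v\in\Z^m:v^\top\theta_j\in\Z\text{ for all }j\}$, and let $B=\lceil C_1\eta^{-2}\rceil$ for a large constant $C_1$. We compute a lattice $\Lambda'$ with
\begin{equation}\label{eq:sandwich}
\{v\in\Lambda:|v|\le B\}\subset\Lambda'\subset\Lambda .
\end{equation}

\emph{One generator.} Represent it by $\theta\in[0,1)^m$, and put $\xi=(\theta,1)$ and $B'=2mB$. Call $b\in\Z^{m+1}$ a short relation if $b^\top\xi=0$ and $\|b\|_1\le B'$. Every $v\in\Z^m$ with $v^\top\theta\in\Z$ and $|v|\le B$ extends to a short relation.

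We maintain a list $U$ of integer vectors orthogonal to all short relations, and a set $J$ of $|U|$ coordinates on which $U$ restricts to an invertible matrix. Both start empty. While $\xi\notin\operatorname{span}U$, subtract from $\xi$ the combination of $U$ that makes it vanish on $J$, and rescale to obtain $w$ with $\|w\|_\infty=1$. This $w$ is orthogonal to all short relations. Apply (L2) with $\tau=1/(4B')$ to a rounding of $w$ to a sufficient $\cO(\log B)$ bits. We obtain $u\in\Z^{m+1}$ and $1\le D\le B^{\cO(1)}$ with $\|u-Dw\|_\infty\le1/(2B')$.

The vector $u$ is nonzero and vanishes on $J$. For a short relation $b$, the integer $u^\top b=(u-Dw)^\top b$ has absolute value at most $1/2$, so it is zero. Append $u$ to $U$, and add to $J$ a coordinate at which $u$ is nonzero. After at most $m+1$ rounds, $\xi\in\operatorname{span}U$. The projection of $\Z^{m+1}\cap U^\perp$ to the first $m$ coordinates then satisfies \eqref{eq:sandwich} for this generator.

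\emph{Several generators.} Starting from $\Z^m$, intersect with these lattices one at a time. After each intersection compute a reduced basis, and delete its last vector as long as that vector has Gram--Schmidt length greater than $B$. A lattice vector with a nonzero coefficient on the deleted vector is longer than $B$, so no required vector is lost. By (L1), the remaining basis vectors have length at most $2^{m/2}B$. Each step therefore costs $\polylog B$. Let the rows of $Y$ be the final basis.

\emph{Closeness.} Since $\Lambda'\subset\Lambda$, we have $A\subset A'$. The Fourier coefficients of the Haar probability measures of $A$ and $A'$ are the indicators of $\Lambda$ and $\Lambda'$, which agree for $|v|\le B$. The function $\varrho=\dist(\cdot,A)$ is $1$-Lipschitz. Convolution with a product Fej\'er kernel approximates it uniformly within $CB^{-1/2}$, using only frequencies $|v|\le B$. As $\varrho$ vanishes on $A$, its mean over $A'$ is at most $2CB^{-1/2}$. For $a\in A'$, average the inequality $\varrho(a)\le\varrho(a+a')+\varrho(a')$ over $a'\in A'$. This gives $\varrho(a)\le4CB^{-1/2}\le\eta$ when $C_1$ is large.
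\end{proof}

For such a matrix put $Y^\dagger=Y^\top(YY^\top)^{-1}$ and $\Delta=\det(YY^\top)$. Then $YY^\dagger=I$, the matrix $\Delta Y^\dagger$ is integral, and $\Delta\ge1$ and $\|Y^\dagger\|$ are at most $\eta^{-\cO(1)}$. If $Y$ has no rows, $Y^\dagger$ is the zero map and $\Delta=1$.

\subsection{Invariant Partitions of Unity}\label{app:partition}

\begin{proposition}\label{prop:partition}
Let $0<\eps\le1/2$. Preprocessing in time $\cO(|S|\polylog(1/\eps))$ provides the following.
\begin{enumerate}
\item[(a)] A finite family of smooth $G$-invariant functions $\psi_v\ge0$ on $\R^k$ and nodes $z_v\in\B$. For each $x\in\B$ we have $\sum_v\psi_v(x)=1$, and $\psi_v(x)>0$ implies $d_G(x,z_v)\le\eps$. The pairs $(\psi_v(x),z_v)$ with $\psi_v(x)>0$ can be listed in $\cO(1)$ time.
\item[(b)] Sets $W_1,\dots,W_T\subset\Ok$ of size $\cO(1)$, with $T=\cO(\log(1/\eps))$. For each $x\in\B$, every product $w=w_t\cdots w_1$ with $w_j\in W_j$ and $t\le T$ satisfies $d_G(wx,x)\le\eps$. Moreover, every point of $Gx$ is within $\eps$ of some $w_T\cdots w_1x$.
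\end{enumerate}
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:structure}, and put $\eta=c\,\eps^{2/\gamma}$ with $c$ small. For each $J\subset\{1,\dots,m\}$, apply Lemma~\ref{lem:lattice} to the points $\chi(a)_J\in\T^J$, $a\in S_1$. They generate the closed group $\chi(H)_J$. Call the resulting matrix $Y_J$ and the resulting group $A'_J$. Choose an integer $Q\ge2$ with $\max_J\|Y_J^\dagger\|/\eta\le Q\le\eta^{-\cO(1)}$.

\emph{Weights on $\mathbb C^m$.} Fix a smooth function $\beta\ge0$, built from $\exp$ in the usual way, that is supported in $(-3/4,3/4)$, equals one near zero, and satisfies $\sum_{l\in\Z}\beta(t-l)=1$. Let $\beta^Q(t)=\sum_{j\in\Z}\beta(t-jQ)$. An index is a pair $v=(l,\kappa)$. Here $l\in\Z_{\ge0}^m$ has support $J$, and $\kappa$ has one entry in $\{0,\dots,Q-1\}$ for each row of $Y_J$. Writing $w_j=|w_j|e^{2\pi i\theta_j}$, define
\[
\beta_v(w)=\prod_{j=1}^m\beta\big(|w_j|/\eta-l_j\big)\ \prod_i\beta^Q\big(Q(Y_J\theta_J)_i-\kappa_i\big).
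\]
For $j\in J$, the $j$th factor vanishes near $w_j=0$, so the phases are defined wherever they are needed. For $j\notin J$, it is constant near $w_j=0$. Hence $\beta_v$ is smooth. Summing first over $\kappa$ and then over $l$ gives $\sum_v\beta_v=1$. At most $4^m$ terms are nonzero at any $w$, and they are found by rounding. We keep only the finitely many indices with $\beta_v\not\equiv0$ on $\Psi(\B)$.

\emph{Exact invariance.} Define
\[
H'=\{g\in\Ok:\Psi\circ g=a\cdot\Psi\text{ for some }a\in\T^m\text{ with }a_J\in A_J'\text{ for all }J\}.
\]
This is a group containing $H$, and every $\beta_v\circ\Psi$ is $H'$-invariant. Membership in $H'$ is decided in $\cO(1)$ time, by comparing coefficients and then testing whether each $Y_Ja_J$ is integral. Since $G=HR$, we can thus extract from $R$ a set $R'$ with exactly one element in each right coset of $H'\cap G$ in $G$. Set
\[
\psi_v(x)=\frac1{|R'|}\sum_{r\in R'}\beta_v(\Psi(rx)).
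\]
Right multiplication by an element of $G$ permutes these cosets, so $\psi_v$ is $G$-invariant. The $\psi_v$ are smooth and sum to one on $\B$.

\emph{Nodes.} For $v=(l,\kappa)$ let $\theta'=Y_J^\dagger\kappa/Q$. Let $w^v\in\mathbb C^m$ have coordinates $\eta l_je^{2\pi i\theta_j'}$ for $j\in J$ and zero elsewhere. Let $z_v$ be the lexicographically least minimizer of $|\Psi(z)-w^v|$ over $\B$. It is computed from $v$ in $\cO(1)$ time by (A2), with $w^v$ and the coefficients of $\Psi$ as parameters.

Suppose $x\in\B$ and $\psi_v(x)>0$. Choose $r\in R'$ such that $w=\Psi(rx)$ has $\beta_v(w)>0$. Then $\big||w_j|-\eta l_j\big|\le\eta$ for all $j$, and $Y_J\theta_J\equiv\kappa/Q+e$ with $|e|\le\sqrt m/Q$. It follows that
\[
\theta'+Y_J^\dagger e-\theta_J\in A'_J,\qquad |Y_J^\dagger e|\le\sqrt m\,\eta .
\]
By Lemma~\ref{lem:lattice}, $\theta'$ is within $C\eta$ of $\theta_J+\chi(g)_J$ for some $g\in H$. Since $\Psi$ is bounded, $|w^v-\Psi(grx)|\le C\eta$. By minimality, $|\Psi(z_v)-\Psi(grx)|\le2C\eta$. Now \eqref{eq:loj} gives $d_G(z_v,x)\le C'\eta^\gamma\le\eps$. This proves (a).

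\emph{The sets $W_t$.} Write $Y$ and $A'$ for the matrix and the group with $J=\{1,\dots,m\}$, and $\mathbf e_i$ for the standard basis vectors. Let $\mathcal U$ be the list of elements
\[
2^jY^\dagger\mathbf e_i\quad(0\le j\le\log\Delta),\qquad 2^{-j}(I-Y^\dagger Y)\mathbf e_i\quad(1\le j\le\lceil\log(m/\eta)\rceil).
\]
They belong to $A'$, and there are $\cO(\log(1/\eta))$ of them. Every $\theta\in A'$ is within $\eta$ of a subset sum of $\mathcal U$. Indeed, represent $\theta$ in $[0,1)^m$ and write $\theta=Y^\dagger(Y\theta)+(I-Y^\dagger Y)\theta$. The integer vector $Y\theta$ may be reduced modulo $\Delta$ without changing the first term in $\T^m$. Expand this vector and the coordinates of $\theta$ in binary.

For $a\in\mathcal U$, use (A2) to find $g_a\in\Ok$ minimizing $\max_{x\in\B}|\Psi(g_ax)-a\cdot\Psi(x)|$. The minimum is at most $C\eta$, because $a$ is within $\eta$ of $\chi(H)$.

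Next let $\widehat L=\{g\in\Ok:\Psi\circ g=\Psi\}$, a compact group containing $L$. For $0\le j\le\lceil\log(1/\eta)\rceil$, cover the matrix ball $\{\|g-I\|\le2^{1-j}\}$ by $\cO(1)$ closed boxes of diameter at most $2^{-j}$. Use (A2) to pick an element of $\widehat L$ from each box that meets $\widehat L$, and call the resulting set $L_j$. If $g\in\widehat L$ and $\|g-I\|\le2^{1-j}$, then some $w\in L_j$ has $\|gw^{-1}-I\|\le2^{-j}$. By induction, every $g\in\widehat L$ is within $\eta$ of a product $\cdots w_1w_0$ with one factor $w_j$ from each $L_j$.

Let $W_1=R$, followed by the sets $\{I,g_a\}$ for $a\in\mathcal U$, followed by $L_0,L_1,\dots$. Consider a product $w=w_t\cdots w_1$ with $w_1=r$, and let $a\in A'$ be the sum of the elements of $\mathcal U$ that it uses. Telescoping gives
\begin{equation}\label{eq:telescope}
|\Psi(wx)-a\cdot\Psi(rx)|\le CT\eta\qquad(x\in\B).
\end{equation}
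As $a$ is within $\eta$ of $\chi(H)$, \eqref{eq:loj} yields $d_G(wx,x)\le C(T\eta)^\gamma$.

Conversely, a point of $Gx$ has the form $grx$ with $g\in H$ and $r\in R$. Choose a subset sum within $\eta$ of $\chi(g)$, and let $w$ be the corresponding product of $r$ and the $g_a$. By \eqref{eq:telescope} and \eqref{eq:loj}, $grx$ is within $C(T\eta)^\gamma$ of a point of $Lwx$. That point is within $\eta$ of a full product applied to $x$. Finally $T\eta\le C\sqrt\eta$, so $C(T\eta)^\gamma+\eta\le\eps$ when $c$ is small. This proves (b).
\end{proof}

\subsection{The Table of Cells}

From now on $\eps=n^{-2}$, and $h_0$ is as in Algorithm~\ref{alg:main}. Since $2s>1$ and $n\ge4$,
\begin{equation}\label{eq:h0}
2\eps\le\frac1{2n}\le h_0,\qquad h_0^{2s}\le\frac1n,\qquad h_0^{-d}\le2^dn^{1/\alpha}.
\end{equation}
The name of a grid cube has $\cO(\log n)$ bits. We store sets of cubes in a trie of depth $\cO(1)$ whose nodes are arrays of length about $n^{(1-1/\alpha)/2}$. A lookup takes $\cO(1)$ time, and $\cO(n^{1/\alpha})$ insertions take $\cO(n^{(1+1/\alpha)/2})$ time in total.

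\begin{proposition}\label{prop:table}
Let $\mathcal P\subset\M$ have $\cO(n^{1/\alpha})$ points, and let $h_0\le h\le2$. In time $\cO(n^{(1+1/\alpha)/2})$ one can compute a set $\mathcal C_h\subset\mathcal P$ with $|\mathcal C_h|\le N_G(h)$ and a table of grid cubes of diameter $h$, with the following properties. Every point within distance $3h$ of $\mathcal P$ lies in a tabulated cube. Each tabulated cube has an entry $(p,u)\in\mathcal C_h\times\Ok$ such that
\[
|uz-p|\le7h\ \text{ for $z$ in the cube},\qquad d_G(uz,z)\le\eps\ \text{ for }z\in\B .
\]
\end{proposition}

\begin{proof}
We first show how to explore the orbit of a point $p\in\M$. Let $X_0=\{I\}$. Form $X_t$ from the products $w\in W_tX_{t-1}$ by keeping one for each grid cube of diameter $h/(2T)$ that contains some $wp$. The matrices are isometries, so by induction every $w_t\cdots w_1p$ is within $th/(2T)$ of $X_tp$. Thus every point of $Gp$ is within $h/2+\eps\le h$ of $X_Tp$.

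Let $\nu(p)$ be the largest size of an $h$-separated subset of $Gp$. All points of $X_tp$ are within $\eps$ of $Gp$, so they lie in $\nu(p)$ balls of radius $2h$. Hence $|X_t|\le CT^k\nu(p)$. Removing duplicates by sorting, the exploration takes time $\nu(p)\polylog n$.

Now scan $\mathcal P$. If the cube of the current point $p$ has no entry, add $p$ to $\mathcal C_h$ and explore its orbit. For each $w\in X_T$, give the entry $(p,w^{-1})$ to every cube that meets $B(wp,2h)$ and has no entry yet. Points $z$ of such a cube satisfy $|w^{-1}z-p|\le3h$.

After this step, every $z$ with $d_G(z,p)\le h$ lies in a tabulated cube. So the orbits of distinct centers are more than $h$ apart, and $|\mathcal C_h|\le N_G(h)$. For the same reason, a union of $h$-separated subsets of these orbits is $h$-separated. Hence
\[
\sum_{p\in\mathcal C_h}\nu(p)\le Ch^{-d}\le Cn^{1/\alpha},
\]
and all explorations together take time $n^{1/\alpha}\polylog n$.

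At the end of the scan, every point of $\mathcal P$ lies in a tabulated cube. For each cube tabulated so far, copy its entry to the cubes within distance $3h$ that still have none. This gives the covering property, with the bound $3h+3h+h=7h$. All tabulated cubes are within $\cO(h)$ of $\M$, so there are $\cO(n^{1/\alpha})$ insertions. Finally, Proposition~\ref{prop:partition}(b) applied at $x=w^{-1}z$ gives $d_G(w^{-1}z,z)\le\eps$.
\end{proof}

\subsection{Approximation and Estimation}

For $f\in H^s(\M)$, $x\in\M$ and $\rho>0$, define
\[
E(x,\rho)=\min_P\ \sup_{\M\cap B(x,\rho)}|f-P|,
\]
where $P$ ranges over the polynomials on $\R^k$ of degree less than $s$ with $|P|\le2\|f\|_\infty$ on $B(x,\rho)$. This quantity is monotone under inclusion of balls. If $f$ is $G$-invariant, then $E(gx,\rho)=E(x,\rho)$ for $g\in G$.

\begin{lemma}\label{lem:approx}
The function $E(\cdot,\rho)$ is bounded pointwise by a function of $L^2(\mu)$ norm at most $C\rho^s\|f\|_{H^s}$.
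\end{lemma}

\begin{proof}
By compactness, there are $\rho_0>0$ and finitely many triples $(U_j,\pi_j,\zeta_j)$ as follows. The set $U_j$ is open in $\M$. The map $\pi_j$ is an orthogonal projection onto a $d$-plane, identified with $\R^d$, and is a chart on $U_j$. The cutoff $\zeta_j\in C_c^\infty(U_j)$ takes values in $[0,1]$. For every $x\in\M$, some $\zeta_j$ equals one on $\M\cap B(x,\rho_0)$.

If $\rho>\rho_0$, take $P=0$. Otherwise let $f_j=(\zeta_jf)\circ(\pi_j|_{U_j})^{-1}$, extended by zero, so that $\|f_j\|_{H^s(\R^d)}\le C\|f\|_{H^s}$. The Bramble--Hilbert lemma for real orders \citep{DS80}, with Sobolev embedding and scaling, states that for every ball $\Omega\subset\R^d$ of radius $\rho$,
\[
\min_{\deg P_0<s}\|f_j-P_0\|_{L^\infty(\Omega)}\le C\rho^{s-d/2}|f_j|_{H^s(\Omega)}.
\]
Here $|\cdot|_{H^s}$ is the top-order seminorm, of Gagliardo type when $s$ is not an integer. Take $\Omega=B(\pi_jx,\rho)$, with $j$ chosen for $x$ as above. The minimizer does at least as well as zero, so it is bounded by $2\|f\|_\infty$ on $\Omega$. Hence $P_0\circ\pi_j$ is admissible, and
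\[
E(x,\rho)^2\le C\rho^{2s-d}\sum_j\mathbf 1\{\zeta_j(x)=1\}\,|f_j|^2_{H^s(B(\pi_jx,\rho))}.
\]
The image under $\pi_j$ of $\mu$ restricted to $\{\zeta_j=1\}$ has bounded density. By Fubini's theorem, $\int_{\R^d}|f_j|^2_{H^s(B(z,\rho))}\,dz\le C\rho^d|f_j|^2_{H^s(\R^d)}$. Integrating the last display proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ridge}
Fix a finite partition of unity $(\psi_v)$ on $\M$ and vectors $b_v\in\R^D$. Computed from $n'$ samples, the estimator \eqref{eq:est} satisfies, for every $\vartheta\in\R^D$,
\[
\mathcal R(\widehat f)\le2\int\sum_v\psi_v(x)\big(f^\star(x)-\vartheta^\top b_v\big)^2d\mu(x)+\frac{2|\vartheta|^2+(2\|f^\star\|_\infty^2+\sigma^2)D}{n'+1}.
\]
\end{lemma}

\begin{proof}
Number the samples $1,\dots,n'$, and let $x_0\sim\mu$ be an independent test point. Define two matrices with rows indexed by pairs $(i,v)$, $0\le i\le n'$. Row $(i,v)$ of $X$ is $\sqrt{\psi_v(x_i)}\,b_v^\top$, and row $(i,v)$ of $U$ is $\sqrt{\psi_v(x_i)}\,\mathbf e_i^\top$. Then $U^\top U=I$, $X^\top U\mathbf e_i=F(x_i)$, and $X^\top X=\sum_{i=0}^{n'}\Gamma(x_i)$. Put
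\[
\Pi=X(I+X^\top X)^{-1}X^\top,\qquad K=U^\top\Pi U .
\]
Then $0\preceq K\preceq I$, $\tr K\le\tr\Pi\le D$, and $\widehat f(x_0)=\sum_{j\ne0}K_{0j}y_j$.

Write $\mathbf f=(f^\star(x_i))_{i=0}^{n'}$. Given the inputs, the mean squared error at $x_0$ is at most $(\sum_{j\ne0}K_{0j}\mathbf f_j-\mathbf f_0)^2+\sigma^2\sum_jK_{0j}^2$. The inputs are exchangeable, so
\begin{align*}
(n'+1)\mathcal R(\widehat f)&\le\E\big[|(K-I)\mathbf f-\operatorname{diag}(K)\mathbf f|^2+\sigma^2\tr K^2\big]\\
&\le2\,\E|(I-K)\mathbf f|^2+(2\|f^\star\|_\infty^2+\sigma^2)D .
\end{align*}
Finally, by the formula for the minimum of the ridge objective,
\[
|(I-K)\mathbf f|^2\le\mathbf f^\top(I-K)\mathbf f=(U\mathbf f)^\top(I-\Pi)U\mathbf f=\min_\vartheta\big\{|U\mathbf f-X\vartheta|^2+|\vartheta|^2\big\}.
\]
For fixed $\vartheta$, the expectation of $|U\mathbf f-X\vartheta|^2$ is $n'+1$ times the integral in the statement.
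\end{proof}

\subsection{Random Generating Sets}

\begin{proposition}\label{prop:haar}
There is $C=C(k)$ such that, for every closed $G\le\Ok$ and $\delta\in(0,1)$, any $q\ge C+\log(1/\delta)$ independent Haar elements form a generating set with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Let $K\le G$ be closed with $\dim K<\dim G$. The $q$-tuples that lie in a conjugate of $K$ form a smooth image of $G\times K^q$. For $q>\dim G$, this manifold has smaller dimension than $G^q$, so its image is a null set. By (G3) there are countably many classes of such $K$. Hence the closed group generated by the sample almost surely contains $G^\circ$.

It remains to generate the finite group $\bar G=G/G^\circ$. By (G3), $\bar G$ is a quotient of a finite subgroup of $\Ok$. A finite abelian subgroup of $\Ok$ is diagonalizable over $\mathbb C$, so it has $k$ generators. Thus $\bar G$ has an abelian normal subgroup $Z$ with $k$ generators and index at most some $J=J(k)$.

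Let $K\le\bar G$ have index $j\ge2$. Then $K\cap Z$ has some index $i\le j$ in $Z$. Its preimage in $\Z^k$ contains $i\Z^k$ and has $k$ generators, so there are at most $j^{k^2+1}$ possibilities for $K\cap Z$. Moreover, $K$ meets each coset of $Z$ in the empty set or in one coset of $K\cap Z$, which leaves at most $(j+1)^J$ possibilities. So $\bar G$ has at most $j^{C'}$ subgroups of index $j$. For $q\ge C'+2$, the failure probability is at most $\sum_{j\ge2}j^{C'-q}\le2^{C'+2-q}$.
\end{proof}

\subsection{Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:main}. The assertion about Haar samples is Proposition~\ref{prop:haar}.

\emph{Time and oracle calls.} Only the first line calls the oracles, and it makes at most $kn+k^2|S|$ calls. The second line takes time $\cO(|S|\polylog n)$. Forming $\mathcal P$ takes $\cO(n)$ lookups and, by \eqref{eq:h0}, $\cO(n^{1/\alpha})$ insertions. The $\cO(\log n)$ tables take time $\cO(n^{(1+1/\alpha)/2}\log n)=\cO(n)$, since $\alpha>1$.

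At any point, $\cO(1)$ weights are nonzero, and each of their feature vectors requires one lookup. Each $b_v$ is supported in a single block of size $\cO(1)$. So $\Gamma(x)$ is block diagonal, and $F(x)$ and $\Gamma(x)$ have $\cO(1)$ nonzero blocks. Accumulating the sums therefore takes $\cO(n)$ time. To evaluate \eqref{eq:est}, we query the $k$ coordinates of $x$ and solve only the blocks in which $F(x)$ is nonzero. This takes $\cO(1)$ time.

\emph{Invariance and smoothness.} The functions $F$ and $\Gamma$ are smooth and $G$-invariant, and the matrix inverted in \eqref{eq:est} is positive definite. Hence $\widehat f$ is smooth and $G$-invariant, for every dataset.

\emph{Bandwidth.} Let $h'>0$. Let $h''$ be the smallest candidate bandwidth that is at least $h'$, or $h''=2$ if $h'>2$. Since $N_G$ is nonincreasing and $N_G(2)=1$, we have $|\mathcal C_{h''}|\le N_G(h')$. By \eqref{eq:h0}, $(h'')^{2s}\le(2h')^{2s}+1/n$. Taking the infimum over $h'$, the selected bandwidth always satisfies
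\begin{equation}\label{eq:select}
h^{2s}+|\mathcal C_h|/n\le Cr_G(n).
\end{equation}

\emph{Risk.} Condition on the first $\lfloor n/2\rfloor$ inputs. This fixes $h$ and the vectors $b_v$, so Lemma~\ref{lem:ridge} applies with $n'\ge n/2$ and $D\le C|\mathcal C_h|$.

Let $\mathcal E$ be the event that every point of $\M$ is within $h_0$ of one of these inputs. Cover $\M$ by $\cO(h_0^{-d})$ balls of radius $h_0/2$ centered on $\M$. By \eqref{eq:vol} and \eqref{eq:h0},
\[
\PP(\mathcal E^c)\le Cn^{1/\alpha}\exp(-cn^{1-1/\alpha})\le C/n .
\]
On $\mathcal E^c$ we take $\vartheta=0$. The conditional risk is then at most $C(\sigma^2+\|f^\star\|_\infty^2)$, so this event contributes at most $C(\sigma^2+\|f^\star\|_\infty^2)/n$.

Suppose now that $\mathcal E$ holds. For each center $p$, let $P_p$ attain $E(p,8h)$ for $f=f^\star$. Let block $p$ of $\vartheta$ be the coefficient vector of the polynomial $\xi\mapsto P_p(p+h\xi)$. This polynomial is bounded by $2\|f^\star\|_\infty$ on $B(0,8)$. By equivalence of norms on polynomials of bounded degree,
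\begin{equation}\label{eq:coef}
|\vartheta|^2\le C|\mathcal C_h|\,\|f^\star\|_\infty^2,\qquad \sup_{B(p,8h)}|\nabla P_p|\le C\|f^\star\|_\infty/h .
\end{equation}

Let $x\in\M$ and $\psi_v(x)>0$. The node $z_v$ is within $\eps$ of $\M$, hence within $\eps+2h_0\le3h$ of $\mathcal P$. So its cube has an entry $(p,u)$, and $\vartheta^\top b_v=P_p(uz_v)$. Since $d_G(x,uz_v)\le2\eps$, some $g\in G$ satisfies $|gx-uz_v|\le2\eps\le h$. Thus both $gx$ and $uz_v$ lie in $B(p,8h)$, and this ball is contained in $B(gx,16h)$. Using $f^\star(x)=f^\star(gx)$, \eqref{eq:coef} and \eqref{eq:h0},
\begin{align*}
|f^\star(x)-\vartheta^\top b_v|&\le|f^\star(gx)-P_p(gx)|+|P_p(gx)-P_p(uz_v)|\\
&\le E(p,8h)+C\|f^\star\|_\infty\,\eps/h\\
&\le E(gx,16h)+C\|f^\star\|_\infty/n\ =\ E(x,16h)+C\|f^\star\|_\infty/n .
\end{align*}
The last expression involves neither $v$ nor the group. By Lemma~\ref{lem:approx}, the integral in Lemma~\ref{lem:ridge} is at most $C(h^{2s}+n^{-2})\|f^\star\|_{H^s}^2$. Together with \eqref{eq:coef}, this bounds the conditional risk by
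\[
C(\sigma^2+\|f^\star\|_{H^s}^2)\big(h^{2s}+|\mathcal C_h|/n\big).
\]
The risk bound follows from \eqref{eq:select} and $r_G(n)\ge1/n$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method. Let $e_1,\dots,e_N$ be orthonormal in $L^2(\mu)$, and put $f_\omega=a\sum_j\omega_je_j$ for $\omega\in\{\pm1\}^N$. Let $\PP_\omega$ be the law of what the learner sees, and let $\omega^j$ be $\omega$ with its $j$th sign flipped. Let $\bar K$ be the average of $\KL(\PP_\omega\|\PP_{\omega^j})$ over $\omega$ and $j$. Each $j$ for which the sign of $\langle\widehat f,e_j\rangle$ differs from $\omega_j$ contributes at least $a^2$ to the loss. By the inequalities of Pinsker and Jensen, the average probability of such an error is at least $\frac12(1-\sqrt{\bar K/2})$. Hence
\begin{equation}\label{eq:assouad}
\bar K\le1/2\quad\Longrightarrow\quad\max_\omega\E_\omega\|\widehat f-f_\omega\|_{L^2}^2\ge Na^2/4 .
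\end{equation}

\emph{Part (i).} Define $h$ by $h^{2s}=r_G(n)/2$, and put $N=N_G(h)$ and $\rho=h/4$. Then $N/n\ge h^{2s}$ by \eqref{eq:rate}, and $h\le2$ because $r_G(n)\le2^{2s}+1$. Choose orbits $Gp_1,\dots,Gp_N$ at pairwise distance greater than $h$, and let $\nu_j$ be the invariant probability measure on $Gp_j$. Fix a smooth radial function $\zeta:\R^k\to[0,1]$ that equals one on $B(0,1)$ and is supported in $B(0,2)$. The functions
\[
u_j(x)=\frac{1}{\nu_j(B(p_j,\rho/2))}\int\zeta\Big(\frac{x-z}{\rho}\Big)\,d\nu_j(z)
\]
are smooth and $G$-invariant. They are supported in the $2\rho$-neighborhoods of the orbits, which are disjoint.

All balls of radius $\rho/2$ centered on $Gp_j$ have the same $\nu_j$-measure. So $u_j\ge1$ within distance $\rho/2$ of the orbit. The part of the orbit in any ball of radius $2\rho$ is covered by $\cO(1)$ such balls, so the derivatives of $u_j$ of order $i\le\lceil s\rceil$ are $\cO(\rho^{-i})$. A maximal $\rho$-separated subset of the orbit, together with \eqref{eq:vol}, shows that its $2\rho$- and $\rho/2$-neighborhoods have comparable $\mu$-measure.

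Put $e_j=u_j/\|u_j\|_{L^2}$. The preceding bounds give $\|f_\omega\|^2_{H^{\lceil s\rceil}}\le C\rho^{-2\lceil s\rceil}Na^2$, and $\|f_\omega\|_{L^2}^2=Na^2$. By interpolation, $\|f_\omega\|_{H^s}^2\le Ch^{-2s}Na^2$. Take $a^2=ch^{2s}/N$ with $c$ small. Then $\|f_\omega\|_{H^s}\le1$ and $\bar K=2na^2\le2c\le1/2$. By \eqref{eq:assouad}, the risk is at least $c\,r_G(n)/8$.

\emph{An information bound for $q$-call learners.} Suppose the $e_j$ have mean zero and $\|f_\omega\|_\infty\le1/4$. Let the labels take values $\pm1$, with conditional mean $f_\omega(x_i)$; their variance is at most one. Let $\PP_0$ correspond to the zero function. The transcript consists of the labels, the learner's randomness and the oracle answers.

Under $\PP_0$ the inputs are independent of the labels. Each call reveals a function of a single input, chosen on the basis of the past. By induction on the calls, the inputs remain independent given the transcript. Write $\mu_i$ for the conditional law of $x_i$ and $\mu_i(f)=\int f\,d\mu_i$. The likelihood ratio of the full data is $\prod_i(1+y_if_\omega(x_i))$, so that of the transcript is $\prod_i(1+y_i\mu_i(f_\omega))$.

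Fix $\omega$ and $j$, and set
\[
Z_i=\frac{1+y_i\mu_i(f_{\omega^j})}{1+y_i\mu_i(f_\omega)} .
\]
This is the likelihood ratio, against $\PP_\omega$, of the transcript when only the $i$th label follows $f_{\omega^j}$. Hence $\E_\omega Z_i=1$. Also $Z_i\ge3/5$ and $|Z_i-1|\le3a|\mu_i(e_j)|$. Since $-\ln z\le(1-z)+(1-z)^2$ for $z\ge1/2$,
\[
\KL(\PP_\omega\|\PP_{\omega^j})=-\sum_i\E_\omega\ln Z_i\le9a^2\,\E_\omega\sum_i\mu_i(e_j)^2 .
\]
Consequently,
\begin{equation}\label{eq:budget}
\sum_{i,j}\mu_i(e_j)^2\le\Xi\ \text{ almost surely}\quad\Longrightarrow\quad\bar K\le9a^2\Xi/N .
\end{equation}

\emph{Part (ii).} Let the $e_j$ be the first $N=\lceil q^{1/(1+\alpha)}\rceil$ nonconstant eigenfunctions, and let $a^2=c/q$. By the global and pointwise Weyl laws \citep{H68}, their eigenvalues satisfy $D_\lambda\le CN$, and $\sum_je_j(x)^2\le CN$ for all $x$. Thus $\|f_\omega\|_{H^s}^2\le CN^{1+\alpha}a^2\le C'c$. For small $c$ we get $\|f_\omega\|_{H^s}\le1$ and $\|f_\omega\|_\infty\le1/4$.

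An input that is never queried has $\mu_i=\mu$, so $\mu_i(e_j)=0$. Each of the at most $q$ other inputs contributes at most $CN$ to \eqref{eq:budget}, by Jensen's inequality. Hence $\bar K\le9Ca^2q\le1/2$ for small $c$. By \eqref{eq:assouad}, the risk is at least $cq^{-\alpha/(1+\alpha)}/4$.

\emph{Part (iii).} Write $x^{(j)}$ for the coordinates of $x\in\T^d$. Take
\[
N=d,\qquad e_j(x)=\sqrt2\cos(2\pi x^{(j)}),\qquad a^2=\frac1{32\,d\,(2d+1)^\alpha}.
\]
These eigenfunctions have $D_\lambda=2d+1$. So $\|f_\omega\|_{H^s}^2=1/32$ and $\|f_\omega\|_\infty^2\le2d^2a^2\le1/16$.

We strengthen the oracle, so that a call with frequency $v\in\Z^d$ at $x_i$ returns $v^\top x_i$ modulo one. Suppose $q_i$ calls are made at $x_i$, and let $\Lambda_i$ be the lattice generated by their frequencies. Then $\mu_i$ is the uniform measure on a coset of the annihilator of $\Lambda_i$. Therefore $\mu_i(e_j)=0$ unless $\mathbf e_j\in\Lambda_i$. As $\Lambda_i$ has rank at most $q_i$, it contains at most $q_i$ standard basis vectors. Thus \eqref{eq:budget} holds with $\Xi=2q$, and
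\[
\bar K\le\frac{18\,q}{32\,d^2(2d+1)^\alpha}\le\frac{9\,q}{32\,d^{2+\alpha}}\le\frac12 .
\]
By \eqref{eq:assouad}, the risk is at least $(2d+1)^{-\alpha}/128$. The last inequality of the theorem follows from $2d+1\le5q^{1/(2+\alpha)}$.
\end{proof}

\end{document}
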